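# FROM TERMINAL MAJORITY TO SHARP PROJECTION CERTIFICATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stochastic learner trained on terminal labels can be projected to a discrete executor. For permutation primitives, a recent theorem certifies this projection up to a centralizer gauge, provided that every two-step target has probability above one half in both operation orders. We extend the guarantee to arbitrary supervised words and to arbitrarily small target probabilities. Write $p$ for the target probability, $e$ for the largest wrong probability, and $r$ for the remaining mass. If $p>te+r/t$ in every terminal row of a word, for one $t\ge1$, then the matching projections of its primitives compose exactly to its label. The condition is independent of word length and state count, and majority is the case $t=1$. Conversely, every monotone, dimension-free row test that is sound for some projection rule implies one of these inequalities in non-strict form. We also determine the sharp two-step margin on $R\ge3$ states: it is $p>\frac12(1+\sqrt{4R-3})\,e$. For words of unrestricted length, the threshold for $p/e$ is $(1+o(1))\sqrt R$.

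## 1 INTRODUCTION

A model with a thousand states runs a fifty-step program. From every starting state, it gives the correct final state probability $0.2$ and no other state more than $0.01$. Most of its sampled trajectories are wrong. Can each learned step nevertheless be rounded, separately from the others, so that the rounded program is exact?

Anonymous (2026, Theorems 7 and 8) answer such a question for two families of permutations. Terminal labels in both composition orders identify the primitives up to a common centralizer. If a stochastic learner gives every terminal target probability above $1/2$, its row-wise argmax tables are identified up to the same ambiguity. With one order, their Lemma 20 requires probability above $2/3$. These statements concern two-step programs and do not cover the model above.

We show that this model can always be rounded correctly. Our main theorem gives a one-parameter family of **dominance conditions** that pass from a product of nonnegative matrices to its right factor without loss. They therefore certify words of any length, with no reverse-order supervision. A converse shows that, up to boundary cases, the family contains every sound dimension-free row test. We then ask how much can be gained from observing both orders or from knowing the number of states (table 1).

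Table 1: **Terminal conditions that certify projection.** In each terminal row, $p$ is the target probability, $e$ the largest wrong probability, and $r=1-p-e$.

| Supervision | Sufficient condition | Optimality |
|---|---|---|
| Two steps, both orders (Anonymous, 2026) | $p>1/2$ | Case $t=1$ of the next row |
| Any word (theorem 2) | $p>te+r/t$ for one $t\ge1$ | Contains all sound row tests, up to boundary |
| Two steps, both orders (theorem 9) | $p\ge p_0$ and $e<p_0^2$ | Sharp at $p_0=1/k$ for all integers $k\ge2$ |
| Two steps, $R$ states (theorem 10) | $p>\frac12(1+\sqrt{4R-3})\,e$ | Sharp for every $R\ge3$ |
| Any word, $R$ large (theorem 10) | $p\ge c\sqrt R\,e$, fixed $c>1$ | False for every $c<1$ |

## 2 THE TERMINAL OBJECT: ROWS AND PROJECTIONS

Let $X$ be a labeled set of $R\ge2$ states, each accessible as a starting state. A letter $a$ has a true permutation $\tau_a$ of $X$ and a learned row-stochastic kernel $P_a$. For a nonempty word $w=a_1\cdots a_L$, put

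$$\tau_w=\tau_{a_L}\circ\cdots\circ\tau_{a_1},\qquad P_w=P_{a_1}\cdots P_{a_L}.$$

The *terminal rows* of $w$ are the distributions $P_w[x,:]$, with targets $\tau_w(x)$. For any such row, $p,e,r$ have the meanings in table 1. We write $M_i$ for row $i$ of a matrix, $\delta_x$ for a point mass, and $J$ for the all-ones matrix.

The *matching projection* of a kernel is

$$\operatorname{match}(P)=\arg\max_{\pi\in\mathrm{Sym}(X)}\ \prod_x P[x,\pi(x)]. \tag{1}$$

For a softmax kernel, this is a linear assignment problem on the logits and is solvable in polynomial time (Kuhn, 1955). We use its standard dual certificate.

**Lemma 1 (Scaling certificate).** *Let $\pi$ be a permutation and let $d_z>0$ for $z\in X$. If $P[x,\pi(x)]\,d_{\pi(x)}>P[x,z]\,d_z$ whenever $z\ne\pi(x)$, then $\pi$ is the unique maximizer in (1).*

*Proof.* Scaling each column $z$ by $d_z$ multiplies all products in (1) by the same positive number. After scaling, $\pi$ selects the strict, positive maximum of every row. □

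In particular, matching agrees with row-wise argmax whenever the latter is a uniquely defined permutation. Call the kernels *faithful on $w$* if:

1. every letter of $w$ has a unique matching projection, and these projections compose along $w$ to $\tau_w$;
2. the projection of the last letter is also its unique row-wise argmax.

## 3 WHAT TERMINAL DOMINANCE IDENTIFIES

**Theorem 2 (Dominance certifies every word).** *Let $w$ be any nonempty word. Suppose there is $t\ge1$ such that every terminal row of $w$ satisfies*

$$p>te+\frac rt. \tag{2}$$

*Then the kernels are faithful on $w$.*

The parameter $t$ may differ between words, but it is shared by the rows of one word. Increasing it penalizes the strongest competitor and discounts the remaining errors.

For the proof, put $\gamma=1/t$. For a nonnegative vector $y$, define

$$D_i(y)=y_i-\gamma\sum_{j\ne i}y_j,\qquad h_i(y)=\max_{j\ne i}y_j.$$

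Say that $y$ is *dominant at $i$* if $D_i(y)>(t-\gamma)h_i(y)$. For a probability row with target $i$, this is exactly (2). If $y$ is dominant at $i$, then

$$D_i(y)>0,\qquad y_i>ty_j,\qquad D_j(y)\le y_j-\gamma y_i<0\quad(j\ne i). \tag{3}$$

Thus a vector is dominant at no more than one index.

When $t>1$, a mixture can be dominant although none of its components is. The next lemma limits how much one such component can contribute, summed over all targets.

**Lemma 3 (Budget of a nondominant row).** *Let $t>1$, and let $y\ge0$ be dominant at no index. Then*

$$\sum_{i:\,D_i(y)>0}\frac{D_i(y)}{h_i(y)}\le t-\gamma. \tag{4}$$

*Proof.* The zero vector gives an empty sum. A vector with exactly one positive entry is dominant. We may therefore scale and reorder so that $1=y_1\ge y_2=x\ge y_3\ge\cdots$, with $x>0$. Since $D_i(y)=(1+\gamma)y_i-\gamma\sum_jy_j$, the numbers $D_i=D_i(y)$ are nonincreasing.

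If $D_2\le0$, only $i=1$ can contribute. In that case (4) holds because $y$ is not dominant at $1$.

Suppose $D_2>0$, and put $s=\sum_{j\ge3}y_j$. The first term is at most $1/x-\gamma$. All other denominators equal one, and $D_i\le y_i$. Hence the sum is at most $1/x-\gamma+D_2+s$. Using $D_2=x-\gamma-\gamma s$, we obtain

$$t-\frac1x=\frac{x-\gamma}{\gamma x}=\frac{tD_2+s}{x}\ge D_2+s,$$

which proves (4). □

**Lemma 4 (Dominance passes to factors).** *Let $P,Q$ be nonnegative $R\times R$ matrices. Suppose that row $i$ of $M=PQ$ is dominant at $i$ for every $i$. Then there is a permutation $\pi$ such that $Q_{\pi(i)}$ is dominant at $i$ for every $i$, and $\pi$ is the unique matching projection of $P$.*

*Proof.* Let $B$ be the set of indices at which no row of $Q$ is dominant. Let $N$ index the rows of $Q$ that are dominant nowhere. Each index outside $B$ uses a different row, so $|N|\le|B|$. We claim that $B$ is empty.

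Linearity gives

$$0<D_i(M_i)=\sum_zP[i,z]\,D_i(Q_z). \tag{5}$$

If $t=1$, some $D_i(Q_z)$ is positive, which means that $Q_z$ is dominant at $i$. This proves the claim for $t=1$.

Let $t>1$ and $i\in B$. Put $N_i=\{z:D_i(Q_z)>0\}$. This set is nonempty by (5) and is contained in $N$ by (3). For $z\in N_i$ we have $h_i(Q_z)>0$, and nonnegativity gives

$$P[i,z]\,h_i(Q_z)\le h_i(M_i)<\frac{D_i(M_i)}{t-\gamma}.$$

Drop the nonpositive terms in (5), substitute this bound, and divide by $D_i(M_i)$. The result is

$$t-\gamma<\sum_{z\in N_i}\frac{D_i(Q_z)}{h_i(Q_z)}.$$

If $B$ were nonempty, summing over $i\in B$ and applying lemma 3 to each row in $N$ would give $(t-\gamma)|B|<(t-\gamma)|N|$. This contradicts $|N|\le|B|$.

There is therefore a permutation $\pi$ with $Q_{\pi(i)}$ dominant at $i$. Relabel the intermediate states so that $\pi=\mathrm{id}$, and put $d_i=D_i(Q_i)>0$. Fix $m\ne i$ and consider the linear functional

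$$\phi(y)=D_i(y)-(t-\gamma)y_m.$$

We have $\phi(M_i)>0$ and $\phi(Q_i)\le d_i$. By (3), $\phi(Q_j)\le0$ for $j\notin\{i,m\}$. Finally,

$$\phi(Q_m)\le Q[m,i]-tQ[m,m]=-t\bigl(Q[m,m]-\gamma Q[m,i]\bigr)\le-td_m.$$

Expanding $\phi(M_i)$ gives $P[i,i]\,d_i>tP[i,m]\,d_m$. Lemma 1 now applies. □

*Proof of theorem 2.* Call a matrix dominant along a permutation $f$ if each row $x$ is dominant at $f(x)$. By (3) and lemma 1, such a matrix has $f$ as both its unique row-wise argmax and its unique matching projection. This proves the case $L=1$.

For $L>1$, put $Q=P_{a_2}\cdots P_{a_L}$. Relabel the terminal states by $\tau_w^{-1}$ and apply lemma 4 to $P_{a_1}Q$. In the original labels, $P_{a_1}$ has a unique matching projection $\pi$, and $Q$ is dominant along $\tau_w\circ\pi^{-1}$ with the same $t$. Apply the induction hypothesis to the factors of $Q$, with this permutation as target. □

**Corollary 5 (Confidence below one half).** *Let $0<\eta\le1/2$. The kernels are faithful on any word whose terminal rows all satisfy*

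$$p>2\eta(1-\eta),\qquad e\le\eta^2. \tag{6}$$

*For $\eta=1/2$, the bound on $e$ is unnecessary.*

*Proof.* Take $t=(1-\eta)/\eta$. The right side of (2) equals $(t-\gamma)e+\gamma(1-p)$. It is nondecreasing in $e$ and decreasing in $p$, and it does not depend on $e$ when $t=1$. At $e=\eta^2$ and $p=2\eta(1-\eta)$, its value is $t\eta^2+\gamma(1-\eta)^2=2\eta(1-\eta)$. □

The opening example has $\eta=0.1$, so any target probability above $0.18$ suffices.

**Why faithfulness matters.** Faithful projections solve the same word equations as the true primitives. Whatever a set of exact terminal labels identifies is therefore also identified from stochastic predictions satisfying (2). The gauge argument of Anonymous (2026, Theorem 7) then extends to any number of families.

**Corollary 6 (Identification from cyclic orders).** *Let $\{A^\ell_s\}_s$, for $\ell=1,\dots,L$, be nonempty families of permutations, and let $K\subseteq\{1,\dots,L-1\}$. Supervise every word with one letter from each family in the order $1,\dots,L$. For each $\ell\in K$, also supervise every such word in the order $\ell+1,\dots,L,1,\dots,\ell$, and let $\mathcal Z_\ell$ be the common centralizer of the true maps of these rotated words.*

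*If the kernels are faithful on all supervised words, their projections have the form*

$$\widehat A^\ell_s=C_\ell A^\ell_sC_{\ell-1}^{-1},\qquad C_0=C_L=\mathrm{id},\qquad C_\ell\in\mathcal Z_\ell\quad(\ell\in K), \tag{7}$$

*with $C_\ell\in\mathrm{Sym}(X)$. Every choice in (7) fits the labels exactly. If all rotations are supervised and their centralizers are trivial, the projected primitives are the true ones and are exact on words of every length.*

For $L=2$ and $K=\{1\}$, every letter ends a supervised word, so all projections are row-wise argmaxes. Taking $t=1$ recovers Theorem 8 of Anonymous (2026). Each $t>1$ gives the same conclusion under a condition that allows target probabilities below one half.

## 4 WHAT MAKES A ROW TEST SOUND

Could a different inequality, or a different projection, certify more? We formalize the question as follows.

A *row test* accepts or rejects a finite probability vector with a designated target. We require three properties:

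- It accepts at least one row.
- Its decision depends only on the target probability and the multiset of nonzero wrong probabilities. In particular, it does not use the number of states.
- Every mixture of an accepted row with the point mass at its target is accepted.

A *projection rule* is any function that assigns a map $X\to X$ to each stochastic kernel on a finite set $X$. A test is *sound* for the rule if, for every choice of state set, true permutations, kernels, and word $w$, acceptance of all terminal rows of $w$ implies that the projected maps compose to $\tau_w$.

For each fixed $t$, condition (2) is a row test. Theorem 2 says that it is sound for matching projection.

**Theorem 7 (Classification of sound row tests).** *Suppose a row test is sound for some projection rule, even if only on words of length at most three. Then there is one $t\ge1$ such that every accepted row satisfies*

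$$p\ge te+\frac rt.$$

The gap between theorems 2 and 7 is only the boundary. Suppose that each accepted row with $0<p<1$ remains accepted after its target weight is slightly lowered and the row is renormalized. The inequality in theorem 7 must then be strict. Such a test is sound for some rule **if and only if** it implies (2) for some fixed $t$.

**Why one parameter suffices.** Accepted rows can be assembled into trees of matrix factorizations. A subtree passes an odds ratio $x$ to its parent, and an accepted row transforms that ratio into $e/(p-rx)$. If the ratios become too large, an intermediate state becomes redundant, and every projection rule fails. Soundness therefore bounds them. Their supremum determines $t$. The complete proof is in section A.2.

**Corollary 8 (The confidence curve is optimal).** *Let $0<\eta\le1/2$ and $0\le p_0<2\eta(1-\eta)$. The test "$p\ge p_0$ and $e\le\eta^2$" is not sound for any projection rule.*

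## 5 WHAT BOTH ORDERS AND THE STATE COUNT ADD

Theorem 7 concerns tests that examine one word and ignore $R$. Additional information permits further certificates.

### 5.1 BOTH ORDERS GIVE A SQUARE LAW

**Theorem 9 (Two-order certificate).** *Consider two families supervised in both orders, and let $p_0>0$. If every terminal row satisfies $p\ge p_0$ and $e<p_0^2$, the kernels are faithful on all supervised words. With a trivial centralizer, row-wise argmax therefore recovers every primitive.*

*For each integer $k\ge2$, this conclusion can fail under $p=1/k$ and $e\le1/k^2$, even with a trivial centralizer and for every tie rule.*

For small wrong probabilities, the reverse order thus halves the required confidence, from about $2\sqrt e$ in (6) to $\sqrt e$. The case $k=2$ shows that the strict majority threshold of Anonymous (2026) is sharp even among identifiable families.

### 5.2 THE STATE COUNT GIVES A SHARP MARGIN

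Put

$$\lambda_R=\frac{1+\sqrt{4R-3}}2,\qquad\text{so that}\qquad\lambda_R(\lambda_R-1)=R-1.$$

**Theorem 10 (Sharp margin).** *Let $R\ge3$.*

**(a) Two steps.** *If every terminal row of a two-letter word satisfies $p>\lambda_Re$, the kernels are faithful on that word.*

**(b) Sharpness.** *For every $\lambda<\lambda_R$, there is a two-letter example with $p>\lambda e$ in every terminal row whose unique matching projections compose incorrectly. If $R=q^2+q+1$ for an odd prime power $q\ge5$, recovery can fail at $p=\lambda_Re$ even with both orders and a trivial centralizer.*

**(c) Any length.** *For every $c>1$ there is $R_0(c)$ with the following property. If $R\ge R_0(c)$, the kernels are faithful on every word, of any length, whose terminal rows all satisfy $p\ge c\sqrt R\,e$.*

When the wrong probabilities are equal, part (a) asks only for $p>1/\lambda_R\sim R^{-1/2}$.

For example, the five-state PatchWorld arithmetic has a trivial centralizer (Anonymous, 2026, Corollary 9). A terminal margin above $\lambda_5\approx2.562$ in both orders therefore certifies all its arithmetic argmax tables. Terminal rows with target probability $0.4$ and four wrong probabilities $0.15$ meet this condition.

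**Why the square root appears.** Condition a trajectory from each starting state on reaching its target. A margin $\lambda$ implies that two such trajectories occupy the same intermediate state with probability at most $\lambda^{-2}$. Above $\lambda_R$, a Gram-matrix argument forces each trajectory to place substantial mass on an intermediate state of its own. Those states determine the projections. The proof is in section A.4.

## 6 RELATED WORK

**Identification and discrete projection.** The closest work is Anonymous (2026), which supplies the observation model, the centralizer gauge, and the two-order majority guarantee. That paper also shows that row-wise argmax of the first factor needs confidence $2/3$ under one order. We use matching for letters that do not end a supervised word for this reason. Assignment-based rounding is standard in permutation learning (Mena et al., 2018). Min & Gomes (2026) certify it when the matrix being rounded is itself close to a permutation, and Papazov et al. (2026) study argmax extraction of discrete controllers from softmax transitions. Our hypotheses constrain only the terminal product.

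**Nonnegative factorization.** Richman & Schneider (1974) study factorization in the semigroup of nonnegative matrices, and Krone & Kubjas (2019) study uniqueness of exact nonnegative factorizations. The factors considered here need not be unique. What is forced is the composition of their projections. At $t=1$, condition (2) is ordinary strict diagonal dominance after a column permutation.

**Extremal constructions.** The recursive trees and fractional-linear iteration in theorem 7 adapt an idea used by Groenland et al. (2021) for graphs without independent transversals. Their construction shows that the bound of Wanless & Wood (2020) is sharp. The examples for theorem 10 are weighted near-pencils and projective planes, the extremal structures of de Bruijn & Erdős (1948). We represent the planes by the polarity graphs of Erdős et al. (1966). The proof of theorem 10(c) uses the path-switching idea of Karlin & McGregor (1959).

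## 7 LIMITATIONS AND CONCLUSION

The results require permutation targets, kernels on the true state set, and a terminal check from every starting state. They do not show that training will satisfy the check. Theorem 7 concerns rules that project each kernel separately, so it does not constrain a procedure that solves all terminal equations jointly. For words of length at least three, we determine the margin threshold only asymptotically. Whether it equals $\lambda_R$ remains open.

Within this setting, terminal majority is one member of a family of dominance certificates that hold at every depth. Up to boundary cases, that family contains all sound dimension-free row tests, and matching projection suffices for all of them.

## A COMPLETE PROOFS

### A.1 IDENTIFICATION FROM CYCLIC ORDERS

*Proof of corollary 6.* Choose one reference letter from each family, and omit its subscript. Put $C_0=\mathrm{id}$ and

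$$C_\ell=(\widehat A^\ell\cdots\widehat A^1)(A^\ell\cdots A^1)^{-1}.$$

Faithfulness gives $C_L=\mathrm{id}$. The first equation in (7) holds for the reference letters by definition. Replacing the $\ell$th reference letter by $s$ gives

$$A^L\cdots A^{\ell+1}\,C_\ell^{-1}\widehat A^\ell_sC_{\ell-1}\,A^{\ell-1}\cdots A^1=A^L\cdots A^{\ell+1}A^\ell_sA^{\ell-1}\cdots A^1.$$

Cancellation proves that equation for every letter.

Along a word $w$ in the order $\ell+1,\dots,L,1,\dots,\ell$, the projected maps now telescope to $C_\ell\tau_wC_\ell^{-1}$. All these labels are matched exactly when $C_\ell\in\mathcal Z_\ell$. The same telescoping shows that every choice in (7) fits all supervised labels. If every $C_\ell$ is the identity, each primitive is correct, and hence so is each word. □

### A.2 CLASSIFICATION OF ROW TESTS

*Proof of theorem 7.* Fix a sound test and its projection rule $\Pi$. Extend acceptance to positive multiples of probability rows. The test accepts point masses, and increasing the target weight preserves acceptance.

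**Step 1: redundant states contradict soundness.** We claim that there are no nonnegative square matrices $P,Q$ such that all rows of $Q$ are nonzero, two rows of $Q$ are equal, and every row $i$ of $PQ$ is accepted with target $i$.

Suppose such matrices exist. Let $D$ and $E$ be the diagonal matrices of row sums of $Q$ and $PQ$. Replacing $(P,Q)$ by $(E^{-1}PD,D^{-1}Q)$ makes both matrices stochastic and preserves the stated properties.

Let $\sigma$ transpose the indices of the equal rows, and let $S$ be its permutation matrix. Then $PSQ=PQ$. Apply soundness to three separate tasks: kernels $(P,Q)$ with identity true maps, kernels $(P,S,Q)$ with identity true maps, and the single kernel $S$ with true map $\sigma$. This gives

$$\Pi(Q)\circ\Pi(P)=\mathrm{id},\qquad \Pi(Q)\circ\Pi(S)\circ\Pi(P)=\mathrm{id},\qquad \Pi(S)=\sigma.$$

The first equation makes $\Pi(P)$ and $\Pi(Q)$ mutually inverse. The other two then force $\sigma=\mathrm{id}$, a contradiction.

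**Step 2: rooted factorizations.** Call $x\ge0$ *realizable* if there are a finite set $Y$, a root $o\in Y$, an external state $*\notin Y$, and nonnegative matrices

$$P\in\mathbb R^{Y\times Y},\qquad Q\in\mathbb R^{Y\times(Y\cup\{*\})}$$

with these properties:

- all rows of $Q$ are nonzero;
- each row $y$ of $PQ$ is accepted with target $y$;
- $Q_o=\delta_o+x\delta_*$.

Zero is realizable, using $Y=\{o\}$, $P=(1)$, and $Q_o=\delta_o$.

To *join* copies of a realization, take their disjoint union, identify all their external states with one new state $v$, and pad existing rows with zeros. Existing rows of $P$ have no weight at $v$, so the existing product rows remain accepted. The two rows $P_v$ and $Q_v$ remain to be chosen.

Fix a realizable $x$ and an accepted probability row with $p<1$. List its positive wrong probabilities as $e=e_1\ge e_2\ge\cdots\ge e_k$.

**Step 3: an upper bound.** We claim that

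$$x(1-p)<p. \tag{8}$$

Otherwise, join $k$ copies, with roots $o_1,\dots,o_k$. Set $P_v=\sum_je_j\delta_{o_j}$ and $Q_v=Q_{o_1}$. Then

$$(PQ)_v=x(1-p)\,\delta_v+\sum_je_j\delta_{o_j}.$$

This is the given accepted row with its target weight weakly increased. The matrices are square, and $Q$ has two equal rows, contrary to step 1.

**Step 4: a recursion.** By (8), $p-rx>0$. We claim that

$$x'=\frac e{p-rx} \tag{9}$$

is realizable. Join $k-1$ copies, with roots $o_2,\dots,o_k$. If $k=1$, start with $v$ alone. Add a new external state $*$ and set

$$Q_v=\delta_v+x'\delta_*,\qquad P_v=(p-rx)\,\delta_v+\sum_{j\ge2}e_j\delta_{o_j}.$$

The new product row is $p\delta_v+e\delta_*+\sum_{j\ge2}e_j\delta_{o_j}$, which is accepted. This realizes $x'$ with root $v$.

**Step 5: the common parameter.** If only point masses at the target are accepted, any $t$ works. Otherwise, let $\xi$ be the supremum of the realizable numbers. It is finite by (8) and positive by (9).

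For every accepted row with $p<1$ and every realizable $x$, (9) gives $e\le\xi(p-rx)$. Letting $x$ approach $\xi$ here and in (8) yields

$$p\ge\frac e\xi+\xi r,\qquad p\ge\xi(1-p).$$

If $\xi\le1$, the first inequality proves the theorem with $t=1/\xi$. If $\xi>1$, the second gives $p\ge1-p=e+r$, so $t=1$ works. Rows with $p=1$ satisfy the conclusion for every $t$. □

*Proof of corollary 8.* The stated condition is a row test. It accepts a row with $p=p_0$, $e=\eta^2$, and remaining mass

$$r=1-p_0-\eta^2>(1-\eta)^2$$

divided into pieces no larger than $\eta^2$. For every $t>0$, this row has $te+r/t\ge2\sqrt{er}>2\eta(1-\eta)>p$. Theorem 7 excludes soundness. □

### A.3 TWO ORDERS

*Proof of theorem 9: sufficiency.* Fix one kernel from each family, say $P$ and $Q$. Let $f$ and $g$ be the target permutations for $PQ$ and $QP$. Call an entry *heavy* if it is at least $p_0$.

Each $(PQ)[x,f(x)]$ is a convex combination of entries in column $f(x)$ of $Q$. Hence every column of $Q$ has a heavy entry. The reverse product gives the same property for $P$.

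Fix $y$, and choose $x$ with $P[x,y]$ heavy. If $Q[y,z]$ is heavy, then $(PQ)[x,z]\ge p_0^2$, which forces $z=f(x)$. Thus each row of $Q$ has at most one heavy entry. Its heavy entries consequently form a permutation $V$, its unique row-wise argmax. Symmetrically, the heavy entries of $P$ form a permutation $U$.

The same product bound gives $V\circ U=f$ and $U\circ V=g$. Lemma 1 proves faithfulness, and corollary 6 gives recovery. □

The following construction supplies both of our identifiable counterexamples.

**Lemma 11 (Symmetric obstructions).** *Let $N$ be a symmetric stochastic matrix with a zero diagonal entry. Suppose it is invariant under a group $G\le\mathrm{Sym}(X)$ whose centralizer in $\mathrm{Sym}(X)$ is trivial. Then there is a two-order task with trivial centralizer whose terminal rows are the rows of $N^2$ with diagonal targets, and on which both argmax and matching fail under every tie rule.*

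*Proof.* Take the true families to be $G$ and $\{\mathrm{id}\}$. Assign the kernel $S_gN$ to $g\in G$, where $S_g[x,:]=\delta_{g(x)}$. Assign $N$ to the single letter of the second family.

Since $S_g$ commutes with $N$, both orders have product $S_gN^2$ and target $g$. The common centralizer is that of $G$.

The identity cannot be a row-wise argmax of $N$, because it selects a zero entry. It cannot be a matching projection either: $N$ is doubly stochastic, so Birkhoff's theorem gives a permutation with positive product. □

*Proof of theorem 9: sharpness.* Let $X$ consist of the $(k-1)$-subsets of a $(2k-1)$-set, and join disjoint subsets. This is the odd graph of degree $k$. The union of two distinct vertices has at least $k$ elements, so they have at most one common neighbor.

Let $N$ be the adjacency matrix divided by $k$. Its diagonal is zero. The diagonal entries of $N^2$ equal $1/k$, and its other entries are at most $1/k^2$.

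Let $G$ be the symmetric group of the underlying set, acting on $X$. If $C$ commutes with $G$, then the stabilizer of $x$ fixes $C(x)$. Its orbits on the underlying set are $x$ and its complement, so $x$ is its only invariant $(k-1)$-subset. Hence $C=\mathrm{id}$, and lemma 11 applies. □

### A.4 MARGINS

We use the following standard fact about Stieltjes matrices: a real symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse (Berman & Plemmons, 1994, Chapter 6).

**Lemma 12 (Rare collisions force a permutation).** *Let $R\ge3$ and $\mu>0$, and suppose $\beta:=1-(R-1)\mu^2>\mu$. Let $U$ be an $R\times R$ stochastic matrix with $\langle U_i,U_j\rangle\le\mu^2$ for $i\ne j$. Then every row and every column of $U$ contains exactly one entry that is at least $\beta$.*

*Proof.* The assumptions imply $\mu<1/2$ and $1-R\mu^2=\beta-\mu^2>0$. Hence $H=I-\mu^2J$ is positive definite. The matrix

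$$S=UHU^\top=UU^\top-\mu^2J$$

has nonpositive off-diagonal entries.

First, $U$ is invertible. Suppose $b^\top U=0$, and write $b=b_+-b_-$ with nonnegative parts of disjoint support. The row vector $y=b_+^\top U=b_-^\top U$ satisfies

$$yHy^\top=b_+^\top Sb_-\le0.$$

Thus $y=0$. Taking coordinate sums gives $b_+=b_-=0$.

It follows that $S$ is positive definite, so $S^{-1}\ge0$ entrywise. Define $T=(\beta-\mu^2)U^\top S^{-1}\ge0$. Then

$$TU=(\beta-\mu^2)H^{-1}=(\beta-\mu^2)I+\mu^2J. \tag{10}$$

The right side is stochastic, so $T$ is stochastic. The diagonal of (10) now shows that each column of $U$ has an entry at least $\beta$.

Suppose one row has two such entries, say $\beta\le a=U[i,z]\le U[i,z']$ with $z\ne z'$. For $j\ne i$, the collision bound gives $U[j,z]\le\mu^2/a$. Put $\theta=T[z,i]$. Entry $(z,z)$ of (10) gives

$$\mu<\beta\le\theta a+(1-\theta)\frac{\mu^2}a.$$

Since $a>\mu$, this implies $\theta>\mu/(a+\mu)$. Entry $(z,z')$ then gives

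$$\mu^2\ge\theta a>\frac{\mu a}{a+\mu}>\frac\mu2>\mu^2,$$

a contradiction. Each row therefore has at most one such entry, and counting finishes the proof. □

In the sufficiency proofs below, we relabel states independently at the boundaries between factors. Matching and row-wise argmax transform with these relabelings. In particular, we may take the terminal target to be the identity.

Suppose $M=PQ$ has $M_{ii}>0$ and $M_{ij}\le\mu M_{ii}$ for $j\ne i$. Define the stochastic matrix

$$U_{iz}=\frac{P_{iz}Q_{zi}}{M_{ii}}. \tag{11}$$

For $i\ne j$, it satisfies

$$\langle U_i,U_j\rangle=\frac{\sum_z(P_{iz}Q_{zj})(P_{jz}Q_{zi})}{M_{ii}M_{jj}}\le\frac{M_{ij}M_{ji}}{M_{ii}M_{jj}}\le\mu^2. \tag{12}$$

*Proof of theorem 10(a).* There are finitely many rows, so we can choose $0<\mu<1/\lambda_R$ with $M_{ij}\le\mu M_{ii}$ for all $j\ne i$. The equation defining $\lambda_R$ gives $\beta>\mu$. By (12) and lemma 12, we may relabel the intermediate states so that $U_{ii}\ge\beta$ for every $i$. For $j\ne i$,

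$$P_{ii}Q_{ii}>\mu M_{ii}\ge M_{ij}\ge\max\{P_{ii}Q_{ij},\ P_{ij}Q_{jj}\}.$$

The first term in the maximum shows that $Q$ has unique row-wise argmax $\mathrm{id}$. The second, together with lemma 1 for $d_j=Q_{jj}>0$, shows that $P$ has unique matching projection $\mathrm{id}$. □

*Proof of theorem 10(b).* Put $\mu=1/\lambda_R$, so that $(R-1)\mu^2=1-\mu$. On $X=\{0,\dots,R-1\}$, define, for $j\ge1$,

$$P_{0j}=Q_{0j}=\frac1{R-1},\qquad P_{j0}=Q_{jj}=1-\mu,\qquad P_{jj}=Q_{j0}=\mu.$$

All other entries are zero. Direct multiplication gives

$$PQ=(\mu-\mu^2)I+\mu^2J.$$

Every terminal row thus has $p/e=\lambda_R$ for the identity target.

For either factor, the permutations with positive product are exactly the transpositions $(0\ j)$, and they all tie. Move a small amount of mass from $P_{02}$ to $P_{01}$, and from $Q_{01}$ to $Q_{02}$. The unique projections become $(0\ 1)$ and $(0\ 2)$, whose composition is not the identity. For any fixed $\lambda<\lambda_R$, a sufficiently small perturbation retains $p>\lambda e$.

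For the two-order statement, let $X$ be the set of points of the projective plane over $\mathbb F_q$. Put $N[x,y]=1/(q+1)$ when $x\cdot y=0$, and zero otherwise. Two distinct lines meet in one point, so

$$N^2=\frac{qI+J}{(q+1)^2}.$$

Its margin is $q+1=\lambda_R$. Also, $N[x,x]=0$ at every nonisotropic point $x$.

Let $G$ be generated by the reflections

$$x\mapsto x-2\,\frac{x\cdot v}{v\cdot v}\,v$$

for nonisotropic $v$. These preserve $N$. The projective fixed points of such a reflection are $v$ and the points of the line $v^\perp$.

Suppose $C$ commutes with $G$. A line contains at most two isotropic points, so each $x^\perp$ contains at least $q-1\ge4$ nonisotropic points $v$. Their reflections fix $x$ and hence fix $C(x)$. If $C(x)\ne x$, at most one of these points equals $C(x)$, and at most one is orthogonal to $C(x)$. This is a contradiction. The centralizer is therefore trivial, and lemma 11 applies. □

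*Proof of theorem 10(c).* Put $\mu=1/(c\sqrt R)$ and $M=P_w$. Then $R\mu^2\le1$ and $\beta\ge1-c^{-2}$. Take $R$ large enough that $\beta>\mu$.

At each boundary $\ell=0,\dots,L$, apply (11) to the prefix and suffix products. Lemma 12 gives a permutation of entries at least $\beta$. At boundaries $0$ and $L$, the matrix (11) is the identity. Relabel the other boundaries so that their permutations are also the identity. It remains to prove that every factor has unique matching projection $\mathrm{id}$.

Fix a factor $A$ and write $M=PAQ$, allowing empty products for $P$ and $Q$. Independently for each $i$, draw $(Y_i,Z_i)$ with law

$$\Pr[(Y_i,Z_i)=(y,z)]=\frac{P_{iy}A_{yz}Q_{zi}}{M_{ii}}.$$

Its two marginals are row $i$ of the matrices (11) on either side of $A$. Call those matrices $U$ and $U'$. Their diagonal entries are at least $\beta$.

**The total off-diagonal mass is small.** Put $V_{iz}=\sqrt{U_{iz}}$. Regrouping as in (12) and applying Cauchy–Schwarz gives $\langle V_i,V_j\rangle\le\mu$ for $i\ne j$. The rows of $V$ are unit vectors, so

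$$\sum_z\Bigl(\sum_iV_{iz}\Bigr)^2\le R+R^2\mu,\qquad\text{and hence}\qquad\sum_{i,z}V_{iz}\le R\sqrt{1+R\mu}.$$

For $i\ne z$, we have $V_{iz}V_{zz}\le\mu$ and therefore $V_{iz}\le\mu/\sqrt\beta$. Consequently,

$$\sum_i(1-U_{ii})=\sum_{i\ne z}V_{iz}^2\le R\sqrt{\frac{\mu^2+R\mu^3}\beta}\le R\sqrt{\frac{2\mu}\beta}. \tag{13}$$

The same bound holds for $U'$.

**Two trajectories rarely meet.** For $i\ne j$,

$$\Pr[Y_i=Y_j\text{ or }Z_i=Z_j]\le\frac{M_{ij}M_{ji}}{M_{ii}M_{jj}}\le\mu^2. \tag{14}$$

To see this, take an intersecting pair of paths, one from $i$ to $i$ and one from $j$ to $j$. Exchange their tails after the first meeting. This is an injection into pairs of paths from $i$ to $j$ and from $j$ to $i$, and it preserves the product of the path weights.

**The diagonal path has enough mass.** Put $m_j=\min\{U_{jj},U'_{jj}\}\ge\beta$. Conditional on any value of $(Y_i,Z_i)$ that visits $j\ne i$, trajectory $j$ meets it with probability at least $m_j$. By (14),

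$$\Pr[Y_i=j\text{ or }Z_i=j]\le\frac{\mu^2}{m_j}.$$

Write $\theta_i=\Pr[Y_i=Z_i=i]$. A union bound and (13) give

$$1-\theta_i\le\sum_{j\ne i}\frac{\mu^2}{m_j}\le(R-1)\mu^2+\frac{\mu^2}\beta\sum_j(1-m_j)\le1-\beta+\frac{2\sqrt{2\mu}}{\beta^{3/2}}.$$

Since $\beta\ge1-c^{-2}$ and $\mu\to0$, we have $\theta_i>\mu$ once $R$ exceeds a bound depending only on $c$. For $j\ne i$, it follows that

$$P_{ii}A_{ii}Q_{ii}=\theta_iM_{ii}>M_{ij}\ge P_{ii}A_{ij}Q_{jj}.$$

Cancel $P_{ii}>0$ and apply lemma 1 with $d_j=Q_{jj}>0$. The unique matching projection of $A$ is the identity. For the last factor, $Q=I$, so the same inequality identifies its unique row-wise argmax. □
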